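\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title{Relative entropy lifts of sparse moment cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M(\cA)$ be the dual of the cone of non-negative exponential sums with
exponents in a set $\cA\subseteq\R^n$ of $m\ge 3$ points. For $n=1$ and
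arbitrary real exponents, we describe $M(\cA)$ exactly by a matrix version of
the inequalities of the dual SONC cone. The description has at most $2m^2$
operator relative entropy constraints of order $k=\lfloor (m-1)/2\rfloor$ and
$O(m^2\log\rho)$ linear matrix inequalities of order at most $k+1$, where
$\rho$ is the diameter of $\cA$ divided by its smallest gap. Unless the
exponents are commensurable, entropy constraints of smaller order do not
suffice, even together with arbitrary convex semialgebraic cones. For every
$n$ and generic real exponents, we show that $M(\cA)$ has a lift over convex
semialgebraic cones and exponential cones only if it equals the dual SONC cone.
\end{abstract}

\maketitle

\section{Introduction}

Sparse polynomials call for certificates of non-negativity whose size is
governed by the number of terms rather than by the degree. The sums of
non-negative circuit polynomials (SONC) of Iliman and de Wolff \cite{IdW} and
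the sums of arithmetic-geometric exponentials (SAGE) of Chandrasekaran and
Shah \cite{CS} have this property, and they make sense for real exponents.
However, they fail to be exact already for five terms in one variable. A common
remedy is to combine them with sums of squares in one conic program (see, e.g.,
\cite{DW,Karaca}). We ask when a program of this kind can be exact, and what
can take its place when it cannot.

Let $\cA\subseteq\R^n$ be a set of $m$ points. A \emph{signomial} on $\cA$ is a
function $f(x)=\sum_{\alpha\in\cA}c_\alpha e^{\langle\alpha,x\rangle}$. For
non-negative integer exponents, this is a polynomial on the positive orthant in
logarithmic coordinates. Let $P(\cA)$ be the cone of signomials on $\cA$ which
are non-negative on $\R^n$. With the pairing $v(f)=\sum_\alpha c_\alpha
v_\alpha$, the \emph{moment cone}
\[
  M(\cA)\ =\ P(\cA)^*\ \subseteq\ \R^{\cA}
\]
is the closed conic hull of the point evaluations
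$(e^{\langle\alpha,x\rangle})_{\alpha\in\cA}$. If $0\in\cA$, then $\inf f$ is
the infimum of $v(f)$ over all $v\in M(\cA)$ with $v_0=1$.

A \emph{circuit} consists of at least two affinely independent points
$\alpha(j)\in\cA$ and a point $\beta\in\cA$ in the relative interior of their
convex hull. The monomials and the non-negative signomials on circuits generate
the SONC cone $C(\cA)$, which in this setting is also the SAGE cone
\cite{MCW,Wang}. Dressler, Naumann and Theobald \cite{DNT} computed its dual for
polynomials; see \cite{CS,KNT} for real exponents. It consists of the $v\ge0$
such that for each circuit there is a $\tau\in\R^n$ with
\begin{equation}\label{eq:dualsonc}
  v_\beta\log\frac{v_\beta}{v_{\alpha(j)}}\ \le\
  \langle\beta-\alpha(j),\tau\rangle\qquad\text{for all }j.
\end{equation}
They also observed that for univariate quartics a single Hankel determinant
cuts the dual SONC cone down to the moment cone.

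To measure what is needed for other supports, we pass from numbers to real
symmetric $r\times r$ matrices. For $X,Y\succ0$, the \emph{operator relative
entropy} is
\[
  D(X,Y)\ =\ -X^{1/2}\log\big(X^{-1/2}YX^{-1/2}\big)X^{1/2},
\]
and $\cE_r=\cl\{(X,Y,T): X,Y\succ0,\ D(X,Y)\preceq T\}$ is a convex cone with an
explicit self-concordant barrier \cite{FS,FSP}. Up to a linear isomorphism,
$\cE_1$ is the exponential cone.

\begin{definition}
A set has a \emph{lift over} a closed convex cone $K$ if it is of the form
$\{v:\Lambda(v,w)\in K\text{ for some }w\}$ with an affine map $\Lambda$. The
lift has \emph{order} $r$ if $K=K_0\times\cE_r^N$, where $N$ is finite and
$K_0$ is a closed convex semialgebraic cone of any dimension. Order $0$ means
$K=K_0$.
\end{definition}

By \eqref{eq:dualsonc}, the dual SONC cone has a lift of order one. So does
every set described by semidefinite and scalar relative entropy constraints.

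Our first result determines the least order of a lift of $M(\cA)$ for every
univariate support. Let $n=1$, $m\ge3$ and $k=\lfloor(m-1)/2\rfloor$. Call $\cA$
\emph{commensurable} if all its differences are rational multiples of one
number. In this case $M(\cA)$ is semialgebraic. In all other cases the least
order is exactly $k$, see Theorems~\ref{th:exact} and~\ref{th:order}. The lift
of order $k$ replaces the numbers $v_\alpha$ in \eqref{eq:dualsonc} by
$k\times k$ Hankel matrices. It has at most $2m^2$ entropy constraints and
$O(m^2\log\rho)$ linear matrix inequalities, where $\rho$ is the diameter of
$\cA$ divided by its smallest gap. For univariate polynomials of degree $d$,
the construction also gives a purely semidefinite lift with $O(m^2\log d)$
blocks of order at most $k+1$ (Corollary~\ref{co:polynomials}). The lift of
Averkov and Scheiderer \cite{AS} has $O(d)$ blocks of this order.

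Our second result holds in any number of variables. For generic real
exponents, $M(\cA)$ has a lift of order one if and only if it equals the dual
SONC cone, see Theorem~\ref{th:generic}. For such supports, therefore, no
semidefinite constraints and no auxiliary variables can make an inexact SONC
relaxation exact. For lifts of bounded size, the same conclusion holds for
almost all integer supports of large degree (Corollary~\ref{co:size}).

Exactness of the SONC cone itself has been studied in
\cite{FFT,FdW,MCW,Wang}, and Forsg{\aa}rd and de Wolff \cite{FdW} characterize
it for generic supports. The known obstructions to lifts do not reach our
setting. Those of Averkov \cite{Averkov} and Saunderson \cite{Saunderson} need
a bound on the order of the blocks or on their chains of faces. Those of
Scheiderer \cite{Scheiderer1} and of Bodirsky, Kummer and Thom \cite{BKT}
exclude semidefinite lifts of certain semialgebraic cones, and all such cones
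are admitted here as building blocks.

Section~\ref{se:entropy} collects three properties of the cones $\cE_r$.
Section~\ref{se:univariate} constructs the univariate lift and works out a
support with five terms. The lower bounds are proved in Section~\ref{se:lower}.

\section{Geometric means and the relative entropy cone}\label{se:entropy}

For $g\in\R^r$ and $\kappa\in\R^3$, write
$gg^T\otimes\kappa=(\kappa_1gg^T,\kappa_2gg^T,\kappa_3gg^T)$. Set
\[
  \kappa(u)=(1,e^u,-u),\qquad
  \Gamma=\{\kappa(u):u\in\R\}\cup\{(0,1,0),(0,0,1)\}.
\]
The next lemma is a form of the operator Jensen inequality. We include a proof
because its equality case will be needed.

\begin{lemma}\label{le:generators}
$\cE_r$ is the set of finite sums of elements $gg^T\otimes\kappa$ with
$g\in\R^r$ and $\kappa\in\Gamma$. In particular, passing to leading $j\times j$
submatrices maps $\cE_r$ into $\cE_j$.
\end{lemma}

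\begin{proof}
Let $\cE'$ be the set of these sums. The coordinate sum is positive on
$\Gamma$, and the last two elements of $\Gamma$ are the limit directions of
$\kappa(u)$ for $u\to\pm\infty$. Hence $\cE'$ has a compact base and is closed.
If $X^{-1/2}YX^{-1/2}=\sum_je^{u_j}q_jq_j^T$ with orthonormal $q_j$, and
$g_j=X^{1/2}q_j$, then $(X,Y,D(X,Y))=\sum_jg_jg_j^T\otimes\kappa(u_j)$. This
gives $\cE_r\subseteq\cE'$.

Conversely, the sums $(X,Y,T)=\sum_jg_jg_j^T\otimes\kappa(u_j)$ in which the
$g_j$ span $\R^r$ are dense in $\cE'$. For such a sum, congruence by $X^{-1/2}$
reduces to $X=I$. Put $\lambda_j=e^{u_j}$ and $Z=T-D(I,Y)=T+\log Y$. For
$\xi\in\R^r$ let $\eta_s=(Y+sI)^{-1}\xi$. From
$\log\lambda=\int_0^\infty(\frac1{1+s}-\frac1{\lambda+s})\,ds$ we obtain
\begin{equation}\label{eq:jensen}
\begin{split}
  \xi^TZ\xi\ &=\ \int_0^\infty\Big(\sum_j\frac{(g_j^T\xi)^2}{\lambda_j+s}
     -\xi^T\eta_s\Big)\,ds\\
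  &=\ \int_0^\infty\sum_j(\lambda_j+s)
     \Big(g_j^T\eta_s-\frac{g_j^T\xi}{\lambda_j+s}\Big)^2ds .
\end{split}
\end{equation}
Thus $Z\succeq0$ and $(X,Y,T)\in\cE_r$.
\end{proof}

On a circuit with three points, eliminating $\tau$ from \eqref{eq:dualsonc}
bounds $v_\beta$ by a weighted geometric mean. The same happens for matrices,
with the mean
\[
  X\#_tY\ =\ X^{1/2}\big(X^{-1/2}YX^{-1/2}\big)^tX^{1/2},
\]
which commutes with congruences and with inversion. The following is the
two-matrix case of an inequality of Yamazaki \cite{Yamazaki}.

\begin{lemma}\label{le:mean}
Let $V,X,Y\succ0$ and $0<t<1$. If $(V,X,tT)$ and $(V,Y,(t-1)T)$ lie in $\cE_r$
for some $T$, then $V\preceq X\#_tY$.
\end{lemma}

\begin{proof}
We may assume $V=I$. Eliminating $T$ gives $L:=(1-t)\log X+t\log Y\succeq0$.
After multiplying $X$ and $Y$ by $1+\varepsilon$, it suffices to treat
$L\succ0$. Then $X^p\#_tY^p=I+pL+O(p^2)\succeq I$ for small $p>0$. The
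Ando--Hiai inequality \cite{AH} states that $A\#_tB\succeq I$ implies
$A^q\#_tB^q\succeq I$ for $q\ge1$. Apply it with $q=1/p$.
\end{proof}

For a face $\cF$ of $\cE_r$ and $\kappa\in\cE_1$, let
\[
  N_\cF(\kappa)=\{g\in\R^r:gg^T\otimes\kappa\in\cF\},\qquad
  N_\cF=\bigcap_{\kappa\in\cE_1}N_\cF(\kappa).
\]
These are linear subspaces, by the parallelogram identity.

\begin{lemma}\label{le:faces}
Let $u_1,\dots,u_q$ be distinct, let $g_j\in N_\cF(\kappa(u_j))$, and suppose
that $\sum_jg_j\in N_\cF$. Then all $g_j$ lie in $N_\cF$. In particular,
$N_\cF(\kappa(u))=N_\cF$ for all but at most $r$ values of $u$.
\end{lemma}

\begin{proof}
Subtracting the sum from $g_1$, we may assume $\sum_jg_j=0$. We work in the
span of the $g_j$, with coordinates in which $\sum_jg_jg_j^T=I$. In the notation
of \eqref{eq:jensen}, the face contains
\[
  \sum\nolimits_jg_jg_j^T\otimes\kappa(u_j)\ =\ (I,Y,D(I,Y))+(0,0,Z),
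\]
so it contains $(0,0,Z)$. If $\xi^TZ\xi=0$, then
$g_j^T\eta_s=g_j^T\xi/(\lambda_j+s)$ for all $j$ and $s>0$. Summing over $j$
gives $\sum_jg_j^T\xi/(\lambda_j+s)=0$. Since the $\lambda_j$ are distinct, all
$g_j^T\xi$ vanish. Hence $Z\succeq\varepsilon g_jg_j^T$ for some
$\varepsilon>0$, and $g_j\in N_\cF(\kappa(u_j)+(0,0,1))$. As
$\kappa(u_j)+(0,0,1)$ is an interior point of $\cE_1$, it follows that
$g_j\in N_\cF$.
\end{proof}

\section{The moment cone in one variable}\label{se:univariate}

Let $\cA\subseteq\R$ have $m\ge3$ elements and set $k=\lfloor(m-1)/2\rfloor$.
Invertible affine maps of the exponents do not change $M(\cA)$, so we assume
$\min\cA=0$ and write $d=\max\cA$. A step size $h>0$ is \emph{admissible} if
$d\in h\Z$ and every point of $\cA\setminus h\Z$ has distance at least $4kh$
from the other points of $\cA$. For example, $h=d/\lceil4k\rho\rceil$ is always
admissible.

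Fix an admissible $h$ and let $h_l=2^lh$. We use one variable $v_\gamma$ for
each of the finitely many exponents $\gamma$ occurring below, and the matrices
\[
  H_B=\big(v_{(\gamma+\gamma')/2}\big)_{\gamma,\gamma'\in B},\qquad
  V_\gamma=\big(v_{\gamma+(i+j)h}\big)_{0\le i,j<k}.
\]
The first family of constraints lives on grids which become finer near $\cA$.
\begin{enumerate}
\item[(A)] For all $l\ge0$ with $2h_l\le d$ and all $\gamma\in h_l\Z\cap[0,d]$
with $\dist(\gamma,\cA)\le8kh_l$, we require $H_B\succeq0$ for
$B=\{\gamma,\gamma+2h_l,\dots,\gamma+2kh_l\}\cap[0,d]$.
\end{enumerate}
Now write each $\alpha\in\cA\setminus h\Z$ as $\alpha=a+\theta h$ with
$a\in h\Z$ and $0<\theta<1$. For each $p\in\{-1,0,\dots,2k-1\}$ put
\begin{equation}\label{eq:beta}
  \gamma=a-ph,\qquad
  \beta=\begin{cases}\gamma+\theta h&\text{if $p$ is even},\\
     \gamma+(1-\theta)h&\text{if $p$ is odd},\end{cases}
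\end{equation}
and require the following.
\begin{enumerate}
\item[(B)] There is a symmetric matrix $T$ with
$(V_\beta,V_{\gamma'},(\beta-\gamma')T)\in\cE_k$ for both
$\gamma'\in\{\gamma,\gamma+h\}$.
\item[(C)] If $p$ is odd, then $H_B\succeq0$ for
$B=\{\alpha,\beta,\beta+2h,\dots,\beta+2(k-1)h\}$.
\end{enumerate}
For $k=1$, condition (B) is \eqref{eq:dualsonc} for the circuit
$\{\gamma,\beta,\gamma+h\}$.

\begin{thm}\label{th:exact}
For every admissible $h$, the cone $M(\cA)$ is the projection to $\R^\cA$ of
the solution set of \textup{(A)}, \textup{(B)} and \textup{(C)}. In particular,
for any $m\ge3$ real exponents, $M(\cA)$ has a lift with at most $2m^2$ factors
$\cE_k$ and at most $9m^2\log_2(2m\rho)$ linear matrix inequalities of order at
most $k+1$.
\end{thm}

For integer exponents, $h=1$ is admissible and only (A) remains.

\begin{cor}\label{co:polynomials}
If $\cA\subseteq\{0,\dots,d\}$ has $m\ge3$ elements, then $M(\cA)$ has a lift
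with at most $8m^2\log_2d$ linear matrix inequalities of order at most $k+1$.
Dually, there is a list of at most $8m^2\log_2d$ pairs $(\gamma,l)$ such that
every polynomial on $\cA$ which is non-negative for $t\ge0$ is a sum of terms
$t^\gamma q(t^{2^l})^2$ with $\deg q\le k$ and $(\gamma,l)$ in the list.
\end{cor}

The proof moves the exponents of an extreme signomial to consecutive points of
a grid, where it is either a square or the error term of a Gauss quadrature
rule. We use Descartes' rule for signomials: the number of real zeros, counted
with multiplicity, is at most the number of sign changes of the coefficients.

Let $Z$ be a multiset of $2j$ real numbers with even multiplicities. By
Descartes' rule, vanishing on $Z$ imposes $2j$ independent conditions on the
signomials on any set of at least $2j$ exponents. If $|S|=2j+1$, the solutions
on $S$ are therefore the multiples of one signomial $f_{S,Z}$. Its coefficients
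are non-zero and alternate in sign, and its multiset of zeros is exactly $Z$.
We normalize its lowest coefficient to $1$, so that $f_{S,Z}\ge0$. A
\emph{window} of a finite set $G\subseteq\R$ is a set of consecutive elements
of $G$.

The next lemma extends a reduction in \cite{AS} to arbitrary grids. Its second
part is the knot insertion rule for B-splines \cite{Boehm}.

\begin{lemma}\label{le:windows}
$(1)$ The cone $P(\cA)$ is generated by the $f_{S,Z}$ with $S\subseteq\cA$.

$(2)$ If $G\supseteq S$ is finite, then $f_{S,Z}$ is a non-negative combination
of signomials $f_{S',Z}$, where $S'\subseteq\conv S$ is a window of $G$.
\end{lemma}

\begin{proof}
$(1)$ The cone is closed and pointed. Let $f$ span an extreme ray, with support
$S$ and multiset of zeros $Z$. If a signomial $g$ on $S$ vanishes on $Z$, then
$g/f$ is bounded on $\R$. So $f\pm\varepsilon g\ge0$ for small $\varepsilon$,
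and $g$ is a multiple of $f$. Hence $|S|=|Z|+1$.

$(2)$ If $S$ is not a window, add to it a point of
$(G\cap\conv S)\setminus S$. Let $S_1$ and $S_2$ arise from the enlarged set by
deleting its largest and its smallest element, respectively. The signomials on
the enlarged set which vanish on $Z$ form a plane, so
$f_{S,Z}=\lambda_1f_{S_1,Z}+\lambda_2f_{S_2,Z}$. The lowest and the highest
coefficients show $\lambda_1,\lambda_2>0$. Now use induction on
$|G\cap\conv S|$.
\end{proof}

We apply this to the finite set $G=\cA\cup\bigcup_{l\ge0}G_l$, where
\[
  G_l\ =\ \{\gamma\in h_l\Z\cap[0,d]:\dist(\gamma,\cA)\le4kh_l\}.
\]

\begin{lemma}\label{le:regular}
Let $S\subseteq h\Z$ be a window of $G$ with $2j+1$ elements, $1\le j\le k$.
Then $f_{S,Z}$ is a sum of terms $e^{\gamma x}q(e^{h_lx})^2$, where
$\deg q=j$, the pair $(\gamma,l)$ occurs in \textup{(A)}, and
$\gamma+2jh_l\le d$. Thus \textup{(A)} implies $v(f_{S,Z})\ge0$.
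\end{lemma}

\begin{proof}
Let $l$ be maximal with $S\subseteq h_l\Z$. Then $2h_l\le d$, and some $s\in S$
is not in $h_{l+1}\Z$. This point lies in $G_{l'}$ for some $l'\le l$, so
$\dist(s,\cA)\le4kh_l$. Consequently, those of the points
\[
  s\pm h_l,\ s\pm3h_l,\ \dots,\ s\pm(4k-1)h_l
\]
which lie in $[0,d]$ belong to $G_{l+1}$. There are $2k$ listed points on each
side of $s$, and $S$ is a window with at most $2k+1$ elements. Hence
$S\subseteq[s-4kh_l,s+4kh_l]$, and all of $\conv S$ is within $8kh_l$ of $\cA$.

Apply Lemma~\ref{le:windows}$(2)$ to the grid $h_l\Z\cap\conv S$. Its windows
are progressions $S'=\{\gamma,\gamma+h_l,\dots,\gamma+2jh_l\}$. If
$Z=\{z_1,z_1,\dots,z_j,z_j\}$, then $f_{S',Z}$ is a positive multiple of
$e^{\gamma x}\prod_i(e^{h_lx}-e^{h_lz_i})^2$.
\end{proof}

The remaining windows are handled by the interpretation of Gauss quadrature as
a matrix function (see \cite{GM}).

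\begin{lemma}\label{le:irregular}
Let $S$ be a window of $G$ with $2j+1$ elements, $1\le j\le k$, which contains
a point $\alpha\notin h\Z$. If $v$ satisfies \textup{(B)} and \textup{(C)}, and
the matrices $V_\beta,V_{\gamma'}$ in \textup{(B)} are positive definite, then
$v(f_{S,Z})\ge0$.
\end{lemma}

\begin{proof}
By admissibility, the $2k$ nearest points of $G$ on either side of $\alpha$ are
the $2k$ nearest points of $h\Z$ on that side. Hence
\[
  S=\{\alpha\}\cup\{\gamma,\gamma+h,\dots,\gamma+(2j-1)h\},
  \qquad\gamma=a-ph,\quad-1\le p\le2j-1 .
\]
Exactly $p+1$ elements of $S$ precede $\alpha$, so the coefficient of $f_{S,Z}$
at $\alpha$ has sign $(-1)^{p+1}$. Let $\beta=\gamma+th$ be as in
\eqref{eq:beta}, and let a prime denote the leading $j\times j$ submatrix. By
(B) and Lemmas~\ref{le:generators} and~\ref{le:mean},
$V'_\beta\preceq V'_\gamma\#_tV'_{\gamma+h}$.

The Hankel matrices $V'_\gamma$ and $V'_{\gamma+h}$ are positive definite. By
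Gauss quadrature (see \cite{CF}), the $2j$ numbers $v_{\gamma+ih}$,
$0\le i<2j$, are therefore the moments of a positive measure with exactly $j$
atoms in $(0,\infty)$. Equivalently, there are distinct $x_1,\dots,x_j$ and
weights $\mu_i>0$ such that $w_\sigma:=\sum_i\mu_ie^{\sigma x_i}$ equals
$v_\sigma$ for $\sigma\in S\setminus\{\alpha\}$. The $j\times j$ Hankel
matrices of $w$ with step $h$ are
$W_\sigma=R\operatorname{diag}(\mu_ie^{\sigma x_i})R^T$, with an invertible
Vandermonde matrix $R$. Thus
\begin{equation}\label{eq:gauss}
  V'_\beta\ \preceq\ W_\gamma\#_tW_{\gamma+h}\ =\ W_\beta .
\end{equation}

If $p=2i$, then $0\le i<j$ and $\alpha=\beta+2ih$. The diagonal entry $(i,i)$
of \eqref{eq:gauss} gives $v_\alpha\le w_\alpha$.

If $p=2i-1$, then $0\le i\le j$, and for $0\le s<j$ the midpoint of $\alpha$
and $\beta+2sh$ is $\gamma+(i+s)h\in S$. With
$b=(v_{\gamma+(i+s)h})_{0\le s<j}$, condition (C) yields
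\[
  \begin{pmatrix}v_\alpha&b^T\\ b&V'_\beta\end{pmatrix}\succeq0 .
\]
The corresponding matrix for $w$ has the same vector $b$ and has rank $j$.
Schur complements and \eqref{eq:gauss} give
$v_\alpha\ge b^T(V'_\beta)^{-1}b\ge b^TW_\beta^{-1}b=w_\alpha$.

In both cases $v(f_{S,Z})\ge w(f_{S,Z})\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact} and Corollary~\ref{co:polynomials}]
The solution set is a convex cone. We first show that its projection contains
$M(\cA)$. If the point evaluations are scaled to $v_0+v_d=1$, they form a
compact set together with their two limits, the unit vectors at $0$ and $d$.
So these vectors generate $M(\cA)$ without taking a closure. A point evaluation
$v_\sigma=e^{\sigma x}$ satisfies (A) and (C). It satisfies (B) with
$T=xV_\beta$, because for $g=(e^{ihx})_{0\le i<k}$ we have
\[
  (V_\beta,V_{\gamma'},(\beta-\gamma')T)\ =\
  e^{\beta x}\,gg^T\otimes\kappa((\gamma'-\beta)x).
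\]
The two unit vectors, extended by zero, are solutions as well. Indeed, $0$ and
$d$ occur only on diagonals in (A), and by admissibility they do not occur in
(B) or (C).

Conversely, let $v$ be a solution. Adding a small multiple of a sum of $k$
distinct point evaluations makes all matrices $V_\beta,V_{\gamma'}$ positive
definite. Since $M(\cA)$ is closed, we may assume that they are. By
Lemma~\ref{le:windows}, it suffices to test $v$ on the monomials of $\cA$ and on
the $f_{S,Z}$ for windows $S$ of $G$ with $3\le|S|\le2k+1$. Each $v_\alpha$ with
$\alpha\in\cA$ is a diagonal entry in (A) or (C). The windows are covered by
Lemmas~\ref{le:regular} and~\ref{le:irregular}.

It remains to count. Family (A) has at most $m(16k+1)\log_2(d/h)$ members,
(B) has at most $2m(2k+1)$ factors $\cE_k$, and (C) has at most $m(k+1)$
members. The choice $d/h=\lceil4k\rho\rceil\le2m\rho$ gives the theorem. The
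choice $h=1$ gives the corollary, whose second statement follows from
Lemmas~\ref{le:windows} and~\ref{le:regular}.
\end{proof}

\subsection*{A case with five terms}

Let $\cA=\{0,\theta,1,2,3\}$ with $0<\theta<1$. Here no auxiliary exponents are
needed. The cone $M(\cA)$ is the closure of the set of all $v\in C(\cA)^*$ for
which the two matrices below are positive definite and
\begin{equation}\label{eq:five}
  v_\theta\ \le\ \left[\begin{pmatrix}v_0&v_1\\v_1&v_2\end{pmatrix}\#_\theta
  \begin{pmatrix}v_1&v_2\\v_2&v_3\end{pmatrix}\right]_{00}.
\end{equation}
Indeed, positive combinations of at least two distinct point evaluations
satisfy \eqref{eq:five} by Lemma~\ref{le:mean}. Conversely, the generators in
Lemma~\ref{le:windows}$(1)$ with at most three terms lie in $C(\cA)$. Those
with five terms have a negative coefficient at $\theta$, and the right side of
\eqref{eq:five} is the quadrature value $w_\theta$. So \eqref{eq:five} plays
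the role which the Hankel determinant plays for quartics in \cite{DNT}. For
irrational $\theta$, the next section shows that it cannot be replaced by
semidefinite and scalar entropy constraints.

\section{Lifts of small order}\label{se:lower}

The order in Theorem~\ref{th:exact} is best possible.

\begin{thm}\label{th:order}
If $\cA\subseteq\R$ is not commensurable, then $M(\cA)$ has no lift of order
less than $k=\lfloor(|\cA|-1)/2\rfloor$.
\end{thm}

Let $\cA\subseteq\R^n$ have $m\ge n+1$ points. We call $\cA$ \emph{generic} if
the map $w\mapsto\sum_\alpha w_\alpha\alpha$ sends any $n$ linearly independent
vectors $w\in\Q^\cA$ with $\sum_\alpha w_\alpha=0$ to a basis of $\R^n$. This
excludes countably many hypersurfaces, and it holds if the coordinates of the
points are algebraically independent over $\Q$. A generic set is in
\emph{general position}, that is, any $n+1$ of its points are affinely
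independent. Each point is then a vertex or an interior point of $\conv\cA$.
We call $\cA$ \emph{separated} if there are disjoint sets $B,W\subseteq\cA$
such that $B$ consists of interior points, $|W|\le n$, and
$\conv B\cap\conv W\ne\emptyset$.

\begin{thm}\label{th:generic}
For generic $\cA\subseteq\R^n$, these conditions are equivalent.
\begin{enumerate}
\item $M(\cA)$ has a lift of order one.
\item $M(\cA)$ equals the dual SONC cone $C(\cA)^*$.
\item $\cA$ is not separated.
\end{enumerate}
\end{thm}

For integer exponents the moment cone is semialgebraic, and the two theorems
turn into statements about size. Let $\mathcal S_+^N$ be the cone of positive
semidefinite $N\times N$ matrices.

\begin{cor}\label{co:size}
Fix $m$ and $N$.

$(1)$ Let $r<\lfloor(m-1)/2\rfloor$. Up to affine maps, there are only finitely
many $m$-element sets $\cA\subseteq\R$ for which $M(\cA)$ has a lift over
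$\mathcal S_+^N\times\cE_r^N$.

$(2)$ Fix $n<m$. As $d\to\infty$, there are only $O(d^{nm-1})$ sets
$\cA\subseteq\{0,\dots,d\}^n$ with $m$ elements for which $M(\cA)$ differs from
$C(\cA)^*$ and has a lift over $\mathcal S_+^N\times\cE_1^N$.
\end{cor}

The idea of the proofs is as follows. A lift factors the values $f(x)$, and we
differentiate this factorization at a zero of $f$ with an abstract derivation.
The semialgebraic factor contributes nothing. If $f$ has enough further zeros,
the entropy factors contribute nothing either, and this forces rational
relations among the exponents. Derivations are the classical tool for
algebraic relations among exponentials \cite{Ax}. K\"ahler differentials enter
the theory of lifts through Scheiderer's tensor evaluation \cite{Scheiderer2},
and the comparison of the number of zeros with the order of the blocks follows
Averkov \cite{Averkov}.

\emph{Definable} means definable with parameters in the real field with
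exponentiation. This structure is o-minimal \cite{Wilkie}, so every infinite
definable subset of $\R$ contains an interval, and choices can be made
definably \cite{vdD}. Moreover, finitely many definable maps are analytic on
the cells of a common cylindrical cell decomposition \cite{vdDM}.

We start with a definable version of the factorization theorem of Gouveia,
Parrilo and Thomas \cite{GPT}.

\begin{lemma}\label{le:factor}
If $M(\cA)$ has a lift of order $r$, then there are a convex semialgebraic cone
$C_0$, faces $C_1,\dots,C_N$ of $\cE_r$, and definable maps
$E_i:\R^n\to C_i$ and $F_i:P(\cA)\to C_i^*$ with
\begin{equation}\label{eq:factor}
  f(x)\ =\ \sum_{i=0}^N\langle E_i(x),F_i(f)\rangle .
\end{equation}
For $i\ge1$, the map $E_i$ is a finite sum
$\sum_lg_{il}g_{il}^T\otimes\kappa_{il}$ with definable maps
$g_{il}:\R^n\to\R^r$ and $\kappa_{il}:\R^n\to\Gamma$.
\end{lemma}

\begin{proof}
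The smallest face of $K$ containing all feasible values of $\Lambda$ is a
product $C=C_0\times\dots\times C_N$ of faces, and the image of $\Lambda$ meets
its relative interior. By conic duality, for each $f\in P(\cA)$ there are
$F\in C^*$ and $c\ge0$ with $v(f)=\langle\Lambda(v,w),F\rangle+c$ for all
$(v,w)$. A feasible point with $v=0$ shows $c=0$. Choose $F$ definably, and let
$E(x)$ be the value of $\Lambda$ at a definably chosen feasible point over the
evaluation at $x$. The last statement follows from Lemma~\ref{le:generators},
Carath\'eodory's theorem and definable choice.
\end{proof}

Let $U\subseteq\R^n$ be a connected open definable set on which $E_0$ and all
$g_{il},\kappa_{il}$ are analytic. On $U$, either $\kappa_{il}$ is constant, or
$\kappa_{il}=\kappa(u_{il})$ with a non-constant analytic function $u_{il}$. In
the second case we call $(i,l)$ \emph{moving}.

Let $\Omega$ be a connected open definable set with a coordinate projection
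$y\mapsto x(y)$ into $U$. Through this projection, functions on $U$ are
regarded as functions on $\Omega$. Let $\F$ be the field of fractions of the
real analytic functions on $\Omega$.

\begin{lemma}\label{le:derivation}
Let $f_y\in P(\cA)$, $y\in\Omega$, be a definable family with $f_y(x(y))=0$.
Suppose that its coefficients $c_\alpha(y)$ and all $F_i(f_y)$ are analytic.
Then every $\R$-linear derivation $\delta:\F\to\F$ satisfies
\begin{equation}\label{eq:derivation}
  \sum_{\alpha\in\cA}c_\alpha\,\delta\big(e^{\langle\alpha,x\rangle}\big)\ =\
  \sum_{(i,l)\text{ moving}}
  \big\langle g_{il}g_{il}^T\otimes\delta\kappa_{il},\,F_i(f_y)\big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
We work on the dense open set where the finitely many elements of $\F$ involved
are analytic. For fixed $y'$, equation \eqref{eq:factor} for $f_{y'}$ is a
linear relation with constant coefficients in $\F$. Apply $\delta$ and then set
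$y'=y$. This shows that the left side of \eqref{eq:derivation} equals
$\sum_i\langle\delta E_i,F_i\rangle$, where $F_i=F_i(f_y)$.

Each summand $g_{il}g_{il}^T\otimes\kappa_{il}$ lies in the face $C_i$. Since
$f_y(x(y))=0$, it is orthogonal to $F_i$, and $E_0$ is orthogonal to $F_0$.

The cone $C_0$ is a finite union of semialgebraic manifolds, each of which is
open in the zero set of some polynomials $p_1,\dots,p_s$ whose gradients are
independent on it (see \cite{BCR}). On a non-empty open subset of $\Omega$, the
map $E_0$ takes values in one such manifold. Then $p_j(E_0)=0$ in $\F$, so
$\langle\nabla p_j(E_0),\delta E_0\rangle=0$. Thus $\delta E_0$ is tangent to
the manifold at $E_0$. The functional $F_0$ is minimized on the manifold at
$E_0$, and hence $\langle\delta E_0,F_0\rangle=0$.

Now consider a summand $gg^T\otimes\kappa$ of $E_i$, $i\ge1$. We have
\[
  \delta(gg^T\otimes\kappa)\ =\
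  \big(\delta g\,g^T+g\,\delta g^T\big)\otimes\kappa+gg^T\otimes\delta\kappa .
\]
Let $R\subseteq\R^r$ be the span of $g(U)$. As $\delta$ is $\R$-linear,
$\delta g$ takes values in $R$. Moreover $R\subseteq N_{C_i}(\kappa(x))$ for
all $x\in U$, where $\kappa(x)$ denotes the value of $\kappa_{il}$ at $x$. This
is clear if that value is constant. Otherwise Lemma~\ref{le:faces} shows
$g(x)\in N_{C_i}$ on a dense subset of $U$, so $R\subseteq N_{C_i}$. Hence the
quadratic form $\xi\mapsto\langle\xi\xi^T\otimes\kappa,F_i\rangle$ is positive
semidefinite on $R$ and vanishes at $g$. The first term in the display is
therefore orthogonal to $F_i$, and the second is zero unless $(i,l)$ is moving.
\end{proof}

We use the following derivations. Let $s$ be a coordinate on $\Omega$, let
$\F_0\subseteq\F$ be the kernel of $\partial/\partial s$, and let
$\psi:\R\to\R$ be $\Q$-linear. The functions $e^{\lambda s}$ are eigenvectors
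of the $\F_0$-linear map $\partial/\partial s$ with distinct eigenvalues. So
they are linearly independent over $\F_0$, and those with $\lambda$ in a
$\Q$-basis of $\R$ are algebraically independent over $\F_0$. In characteristic
zero, derivations extend to all field extensions. Hence $\F$ has a derivation
$\delta_\psi$ with
\begin{equation}\label{eq:psi}
  \delta_\psi(\F_0)=0,\qquad
  \delta_\psi(e^{\lambda s})=\psi(\lambda)e^{\lambda s}\quad(\lambda\in\R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:order}]
Suppose that there is a lift of order $r<k$. Choose
$\alpha_0,\alpha_1,\alpha_2\in\cA$ and a $\Q$-linear map $\psi$ with
$\alpha_1\ne\alpha_0$, $\psi(\alpha_1-\alpha_0)=0$ and
$\psi(\alpha_2-\alpha_0)=1$. Let $S\subseteq\cA$ have $2k+1$ elements,
including these three. Then $\psi$ does not agree on $S$ with a real affine
function.

Take an interval $U$ as above. For $y_1<\dots<y_k$ in $U$, let $f_y=f_{S,Z}$
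with $Z=\{y_1,y_1,\dots,y_k,y_k\}$, and put $x(y)=y_1$. Let $R_i\subseteq\R^r$
be the span of all $g_{il}(U)$ with $(i,l)$ moving. Each of the following holds
on a dense open set of $y$.
\begin{enumerate}
\item[(i)] All $F_i(f_y)$ are analytic.
\item[(ii)] $u_{il}(y_1)\ne u_{il'}(y_j)$ for $j\ge2$ and moving
$(i,l)$, $(i,l')$.
\item[(iii)] The vectors $g_{il'}(y_j)$ with $j\ge2$ and $(i,l')$ moving span
$R_i$.
\end{enumerate}
For (iii), note that $\dim R_i\le k-1$. So some $k-1$ points of $U$ have this
property, and analyticity does the rest. Let $\Omega$ be an open box on which
(i)--(iii) hold.

Fix $y\in\Omega$ and a moving pair $(i,l)$. The face
$\cF=C_i\cap F_i(f_y)^\perp$ of $\cE_r$ contains all summands of
$E_i(y_1),\dots,E_i(y_k)$. By (iii), $g_{il}(y_1)$ is a linear combination of
vectors $g_{il'}(y_j)\in N_\cF(\kappa(u_{il'}(y_j)))$ with $j\ge2$. Group these
by the value $u_{il'}(y_j)$. By (ii) and Lemma~\ref{le:faces}, we get
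$g_{il}(y_1)\in N_\cF$. Since $\cE_1$ spans $\R^3$, the term $(i,l)$ in
\eqref{eq:derivation} vanishes for every $\delta$.

Take $\delta=\delta_\psi$ with $s=y_1$. We find that the functional
\[
  \ell\Big(\sum\nolimits_{\alpha\in S}c_\alpha e^{\alpha x}\Big)\ =\
  \sum\nolimits_{\alpha\in S}\psi(\alpha)c_\alpha e^{\alpha y_1}
\]
vanishes on $f_y$ for all $y\in\Omega$. As $\ell$ depends only on $y_1$, it
also vanishes on $\partial_jf_y$ and $\partial_j^2f_y$ for $j\ge2$, where
$\partial_j=\partial/\partial y_j$. These two signomials vanish to second order
at every $y_i$ with $i\ne j$. Differentiating $f_y(y_j)=f_y'(y_j)=0$ gives
\[
  (\partial_jf_y)(y_j)=0,\qquad
  (\partial_j^2f_y)(y_j)=-(\partial_jf_y)'(y_j)=f_y''(y_j)\ne0 .
\]
Hence $f_y$ and the $\partial_jf_y$, $\partial_j^2f_y$ are $2k-1$ linearly
independent signomials. They span the space of all $f$ on $S$ with
$f(y_1)=f'(y_1)=0$. So $\ell$ is a linear combination of $f\mapsto f(y_1)$ and
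$f\mapsto f'(y_1)$. This says that $\psi$ is affine on $S$, a contradiction.
\end{proof}

For order one, the translates of a single signomial with two zeros already give
an obstruction, for every support. It has the form of a Dehn invariant, namely
the vanishing of $\sum_\alpha c_\alpha\otimes\langle\alpha,z\rangle$ in
$\R\otimes_\Q\R$.

\begin{prop}\label{pr:dehn}
Let $\cA\subseteq\R^n$ be finite and let $M(\cA)$ have a lift of order one. If
$f=\sum_\alpha c_\alpha e^{\langle\alpha,x\rangle}\in P(\cA)$ vanishes at $0$
and at $z\ne0$, then $\sum_\alpha c_\alpha\psi(\langle\alpha,z\rangle)=0$ for
every $\Q$-linear map $\psi:\R\to\R$.
\end{prop}

\begin{proof}
Choose linear coordinates in which $z$ is the last unit vector, and set
$f_y(x)=f(x-y)$. Take a cell decomposition of $\R^n$ on whose cells $E_0$,
$g_{il}$, $\kappa_{il}$ and $y\mapsto F_i(f_y)$ are analytic. Let $U=\Omega$ be
the topmost cell over an open cell of $\R^{n-1}$, so that $U+tz\subseteq U$ for
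$t\ge0$. Apply Lemma~\ref{le:derivation} with $x(y)=y$ and with $\delta_\psi$
for $s=y_n$. The left side of \eqref{eq:derivation} is
$\sum_\alpha c_\alpha\psi(\langle\alpha,z\rangle)$.

Consider a moving pair for which neither $g=g_{il}$ nor $F_i(f_y)$ vanishes
identically, and write $u=u_{il}$. For a dense set of $y$ we have
$g(y)g(y+z)\ne0$ and $F_i(f_y)\ne0$. Since $f_y$ vanishes at $y$ and $y+z$, the
proper face $C_i\cap F_i(f_y)^\perp$ of $\cE_1$ contains $\kappa(u(y))$ and
$\kappa(u(y+z))$. The sum of two distinct points of the curve $\kappa$ is an
interior point of $\cE_1$. Hence $u(y+z)=u(y)$ on $U$. A definable analytic
periodic function on a half-line is constant, so $u,e^u\in\F_0$ and
$\delta_\psi\kappa_{il}=0$. Thus the right side of \eqref{eq:derivation}
vanishes.
\end{proof}

It remains to find two zeros whenever SONC is inexact. The first part of the
next lemma is known (cf.\ \cite{FFT,FdW,Wang}).

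\begin{lemma}\label{le:separated}
Let $\cA\subseteq\R^n$ be in general position, with at least $n+1$ points.

$(1)$ If $\cA$ is not separated, then $M(\cA)=C(\cA)^*$.

$(2)$ If $\cA$ is separated, then some non-zero $f\in P(\cA)$ has two distinct
zeros.
\end{lemma}

\begin{proof}
$(1)$ By density, it suffices to show $f\in C(\cA)$ for every $f\in P(\cA)$
with positive coefficients at the vertices. The set $B$ of exponents with
negative coefficients consists of interior points, and we may assume
$B\ne\emptyset$. The quotient of the negative part by the positive part tends
to zero at infinity, so we can scale up the negative part until a zero appears.
It suffices to treat the resulting signomial. After a translation and a
scaling, $f(0)=0$ and $\sum_{\beta\in B}|c_\beta|=1$.

Since $\nabla f(0)=0$, the vector $(c_\alpha)_{\alpha\notin B}$ is a
probability vector with barycenter $\gamma=\sum_{\beta\in B}|c_\beta|\beta$.
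It is a convex combination of probability vectors $\nu$ on $\cA\setminus B$
with barycenter $\gamma$ and affinely independent support. As $\cA$ is not
separated, each such support spans an $n$-simplex whose boundary misses
$\conv B$. This simplex contains $\gamma$, hence all of $B$. If $\nu^\beta$ are
the barycentric coordinates of $\beta$ in it, then
$\nu=\sum_\beta|c_\beta|\nu^\beta$. So $f$ is a convex combination of the
circuit signomials
$\sum_\alpha\nu^\beta_\alpha e^{\langle\alpha,x\rangle}-e^{\langle\beta,x\rangle}$,
which are non-negative by the arithmetic-geometric inequality.

$(2)$ After shrinking $B$, there are weights $\lambda_\beta>0$ with sum one and
$\sum_{\beta\in B}\lambda_\beta\beta\in\conv W$. Put
\[
  p(x)=\sum_{\alpha\in W}e^{\langle\alpha,x\rangle}
   +\varepsilon\sum_{\alpha\text{ vertex}}e^{\langle\alpha,x\rangle},\qquad
  q_\beta(x)=\frac{e^{\langle\beta,x\rangle}}{p(x)} .
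\]
Then $\prod_\beta q_\beta^{\lambda_\beta}\le1$, and each $q_\beta$ tends to zero
at infinity. By general position $\beta\notin\conv W$, so
$\max q_\beta\to\infty$ as $\varepsilon\to0$. Fix $\varepsilon>0$ with
$\lambda_\beta\max q_\beta>1$ for all $\beta\in B$.

Let $H(b)=\max_x\sum_\beta b_\beta q_\beta(x)$, and let $b$ maximize
$\prod_\beta b_\beta^{\lambda_\beta}$ on the compact set
$\{b\ge0:H(b)\le1\}$. Then $b>0$ and $H(b)=1$. So
$f=p-\sum_\beta b_\beta e^{\langle\beta,x\rangle}$ is a non-zero element of
$P(\cA)$ with a zero $x^*$. Suppose that this zero is unique. Near $b$, the
function $H$ is the support function of the compact set $q(\R^n)\cup\{0\}$. It
is then differentiable at $b$ with gradient $q(x^*)$, and the Lagrange
condition gives $b_\beta q_\beta(x^*)=\lambda_\beta$. As
$b_\beta\max q_\beta\le1$, we get
$q_\beta(x^*)\ge\lambda_\beta\max q_\beta>1$ for all $\beta$. This contradicts
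$\prod_\beta q_\beta^{\lambda_\beta}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Condition (3) implies (2) by Lemma~\ref{le:separated}, and (2) implies (1) by
\eqref{eq:dualsonc}. Suppose that (1) holds and that $\cA$ is separated. By
Lemma~\ref{le:separated} and a translation, some $f\in P(\cA)$ with coefficient
vector $c\ne0$ vanishes at $0$ and at a point $z\ne0$. Let
\[
  L=\Big\{w\in\Q^\cA:\ \sum\nolimits_\alpha w_\alpha=0,\ \
  \sum\nolimits_\alpha w_\alpha\langle\alpha,z\rangle=0\Big\}.
\]
This space is cut out by the rational equations $\sum_\alpha w_\alpha=0$ and
$\sum_\alpha w_\alpha\psi(\langle\alpha,z\rangle)=0$, where $\psi$ ranges over
the $\Q$-linear maps $\R\to\Q$. By $f(0)=0$ and Proposition~\ref{pr:dehn}, $c$
satisfies these equations, so it lies in the real span of $L$.

The map $w\mapsto\sum_\alpha w_\alpha\alpha$ sends $L$ into $z^\perp$.
Genericity gives $\dim L<n$. Extending a basis of $L$ to $n$ independent
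rational vectors with coordinate sum zero, we see that the map is injective on
the real span of $L$. But it sends $c$ to $\nabla f(0)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:size}]
In a lift over a fixed cone $K$, the number of auxiliary variables can be
bounded by the dimension of the ambient space of $K$. Hence, for the cones in
the statement, the existence of a lift is a definable condition on the tuple
of exponents.

$(1)$ Normalize $\min\cA=0$ and $\max\cA=1$. By Theorem~\ref{th:order}, the
tuples with a lift are rational. A countable definable set is finite.

$(2)$ The real tuples for which $M(\cA)\ne C(\cA)^*$ and a lift exists form a
definable subset of $\R^{nm}$. By Theorem~\ref{th:generic}, it misses the dense
set of generic tuples. So it is a finite union of cells of dimension less than
$nm$. Each such cell projects injectively to a coordinate hyperplane, and thus
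contains at most $(d+1)^{nm-1}$ points of $\{0,\dots,d\}^{nm}$.
\end{proof}

\section{Concluding remarks and open questions}

For univariate polynomials with $m$ terms and bounded ratio $\rho$,
Theorem~\ref{th:exact} gives exact lifts whose size does not depend on the
degree. By Corollary~\ref{co:size}, semidefinite constraints and entropy
constraints of smaller order cannot achieve this. We do not know whether the
factor $\log\rho$ can be removed. It would also be useful to have the
corresponding descriptions for non-negativity on an interval.

In several variables, Theorem~\ref{th:generic} settles order one for generic
supports, but we have no exact lift of higher order for the separated ones.
Supports with only two interior points are a natural first case. Finally,
Proposition~\ref{pr:dehn} holds without genericity, and one may ask whether the
vanishing of its invariant for all non-negative signomials is also sufficient
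for a lift of order one.

\end{document}
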